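# The Probability of an Exact Relaxation in the Random Single Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single allocation problem with $p$ fixed hubs, $n$ nonhub nodes placed independently in a convex polygon, and bounded i.i.d. flows. Sohn and Park observed for three hubs that the linear programming relaxation is rarely fractional, and that its fractional values were always $1/2$. We determine the limiting probability that the relaxation is exact. Under a geometric regularity condition, the answer depends on a constant $\kappa$ of a deterministic continuum problem. If $\kappa>1$, the gap has order $n^2$ with high probability. If $\kappa<1$, the probability of exactness converges to the square root of a ratio of two explicit determinants, which does not depend on the flow distribution. In this case the optimal solution is half-integral with high probability, and the number of fractional nodes has an explicit limit law. For uniform nodes and interior hubs, regularity and $\kappa<1$ hold for all sufficiently small discount factors $\alpha$. If moreover there are three hubs with an interior circumcenter, the limiting probability of a fractional solution is positive and of order $\alpha^3$.

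## 1. INTRODUCTION

Linear programming has been a main tool for the hub location model of O'Kelly [13] since Skorin-Kapov et al. [17] found a very tight relaxation of it. When the hubs are fixed, what remains is the single allocation problem. Each nonhub node is attached to one hub, and the flow between two nodes passes through their hubs. Inter-hub costs are discounted by a factor $\alpha$, and the total cost is to be minimized. Sohn and Park showed that the problem is polynomially solvable for two hubs [18] and NP-hard for three [19].

Sohn and Park [19] also solved a relaxation (LPR) of the three-hub problem on data from the literature and on random points in a square with random flows. Only 9 of 42,250 instances were fractional, all with large $\alpha$. These had at most ten fractional nodes, and every fractional value was $1/2$, although (LPR) is not half-integral in general. We ask what happens in their random model as the number of nodes grows. Do fractional solutions disappear, do they become the rule, or does their probability have some other limit?

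The theory of this relaxation has concentrated on the worst case. The problem is a case of metric labeling (Kleinberg and Tardos [8], Chekuri et al. [3]). Under triangle inequalities, Iwasa et al. [7] obtained approximation ratios of 2 in general and $5/4$ for three hubs. Ando and Matsui [1] obtained $1+2/\pi$ in the plane. For equidistant labels, Lang et al. proved exactness on perturbation-stable instances [11] and approximate recovery on noisy stable instances [10]. For other random problems, there are results on exactness for separated clusters (Awasthi et al. [2]), on branch and bound (Dey et al. [4]), and on thresholds for asymptotic tightness (Takabe and Hukushima [20]). We know of no earlier calculation of the probability of exactness for a hub allocation problem.

In this paper we show that, for any fixed number of hubs and under the regularity and stability conditions of Section 2,

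$$\Pr(\text{the relaxation is exact})\longrightarrow\sqrt{\frac{\det(I-|K|\Lambda)}{\det(I-K\Lambda)}}.$$

Here $K$ is formed from the discounted inter-hub distances, and $\Lambda$ records the density of nodes along the boundaries between the service regions. For three hubs, the limit lies strictly between 0 and 1 when the hubs are noncollinear and all three boundaries carry nodes. Under the same conditions, the solution is half-integral with high probability, and the number of fractional nodes is bounded in probability.

The proof uses several known ideas: improving maps for partial optimality [9, 14], half-integrality and persistency for binary problems [6, 12], and the volume formula for zonotopes [15]. The final count of unicyclic graphs resembles those for subcritical random graphs [5]. A related square-root law occurs for sticky particles [21].

Section 2 states the model and the limit theorem. Section 3 reduces the problem to one with two choices per node, and Section 4 solves the reduced problem. Section 5 treats three hubs, and Section 6 concludes. The proofs concerning the continuum problem are in the Appendix.

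## 2. THE RANDOM MODEL AND THE LIMIT THEOREM

The hubs and the discount factor $\alpha\in(0,1]$ are fixed, and $n\to\infty$. "W.h.p." means with probability tending to 1. Our notation is as follows.

- $H=\{1,\dots,p\}$: the hubs, at distinct points $z_1,\dots,z_p$ of the plane.
- $d=(d_{kl})$: the Euclidean distances between hubs.
- $c_k(z)=|z-z_k|$: the access cost from a point $z$ to hub $k$.
- $N_0$: the $n$ nonhub nodes. Their positions $z_i$ are independent with law $\nu$. The density $f$ of $\nu$ is Lipschitz on a compact convex polygon $Q$ and zero outside it.
- $v_{ij}=v_{ji}$: the flow between distinct nodes of $H\cup N_0$. The flows are i.i.d., nonnegative, bounded and independent of the positions. We scale their mean to 1.
- $\mu_i=\sum_{j\ne i}v_{ij}$: the total flow at node $i$.

For probability vectors $x,x'$ on $H$, let $W(x,x')$ be the minimum of $\sum d_{kl}\pi_{kl}$ over transportation plans $\pi$ from $x$ to $x'$. The relaxation of [17] with fixed hubs chooses a probability vector $x_i$ for each $i\in N_0$:

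$$\text{(LP)}\quad\text{Min}\ \ C(x)=\sum_{i\in N_0}\sum_{k\in H}\Big(\mu_ic_k(z_i)+\alpha\sum_{l\in H}v_{il}d_{kl}\Big)x_{ik}+\alpha\sum_{\{i,j\}\subseteq N_0}v_{ij}W(x_i,x_j).$$

Its integral solutions are the *allocations*, which we also write as maps into $H$. Let $C_{LP}$ and $C_{IP}$ be the optimal values over all solutions and over allocations.

For $p=3$, write $d_{kl}=r_k+r_l$ for $k\neq l$. Then $W(x,x')=\sum_kr_k|x_k-x'_k|$. For each pair $i,j$, (LPR) of [19] has nonnegative variables $w^1,w^2,w^3$. They satisfy $w^l+w^m\ge|x_{ik}-x_{jk}|$ for $\{k,l,m\}=H$ and cost $\alpha v_{ij}\sum_kr_k(w^l+w^m)$. The largest right-hand side is the sum of the other two, so all three constraints can be made tight. Thus (LP) is (LPR) when $p=3$.

The *continuum problem* gives a probability vector $x(z)$ to each $z\in Q$, at cost

$$\Phi(x)=\int c\cdot x\,d\nu+\frac\alpha2\iint W(x(z),x(z'))\,d\nu\,d\nu .$$

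For integral $x$ this equals $\int c\cdot x\,d\nu+\frac\alpha2m^Tdm$, where $m=\int x\,d\nu$. By weak compactness, the latter expression has a minimizer $\xi$ among all measurable $x$. With $m=\int\xi\,d\nu$, put

$$\theta=\alpha\, d\,m,\qquad\psi_k=c_k+\theta_k,\qquad\sigma_k=\psi_k-\min_l\psi_l .$$

First-order optimality shows that $\xi$ uses only hubs minimizing $\psi_k(z)$, and ties have measure zero. Hence $\xi$ is integral and minimizes $\Phi$ among integral solutions. Its service regions are bounded by arcs of hyperbolas or lines.

For an ordered pair $e=(k,l)$ of distinct hubs, let $\Gamma_e=\{z\in Q:\sigma_k=\sigma_l=0\}$. Let $B_e=\mathbf 1_l-\mathbf 1_k$, a difference of unit vectors. Define

$$\lambda_e=\int_{\Gamma_e}\frac{f}{|\nabla c_k-\nabla c_l|}\,ds,\qquad K_{ee'}=-\alpha B_e^T\,d\,B_{e'}.\tag{1}$$

Reversing $e$ preserves $\lambda_e$ and changes the sign of $K_{ee'}$. The matrices $K$, $\Lambda=\operatorname{diag}(\lambda_e)$ and $B=(B_e)$ use only the pairs with $k<l$. We write $|K|$ for the matrix of absolute values and $\rho(\cdot)$ for the spectral radius.

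We call $\xi$ *regular* if the following hold.

- (R1) $|\theta_k-\theta_l|<d_{kl}$ for $k\ne l$. This is automatic when $\alpha<1$.
- (R2) No curve $\psi_k=\psi_l$ is tangent to, or contains, a side of $Q$.
- (R3) $\Lambda\ne0$.

Finally, let $M(x)=\int\sigma\cdot x\,d\nu$ and

$$\kappa=\sup_{M(x)>0}\Big(1-\frac{\Phi(x)-\Phi(\xi)}{M(x)}\Big).$$

Thus $\kappa>1$ means that some fractional continuum solution is better than $\xi$. The stability condition $\kappa<1$ means that $\xi$ minimizes $\Phi-\eta M$ for some $\eta>0$.

**Theorem 1.** *Suppose that $\xi$ is regular.*

*(a) If $\kappa>1$, then w.h.p. $C_{IP}-C_{LP}$ is at least a positive constant times $n^2$.*

*(b) If $\kappa<1$, then w.h.p. (LP) has a unique optimal solution, with entries in $\{0,\frac12,1\}$. Let $F$ be its set of fractional nodes. W.h.p. every optimal allocation is one of its $2^{|F|}$ roundings, and $C_{IP}-C_{LP}=O(|F|^2)$.*

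*(c) If $\kappa<1$, then*

$$\lim_{n\to\infty}\Pr(C_{LP}=C_{IP})=P:=\sqrt{\frac{\det(I-|K|\Lambda)}{\det(I-K\Lambda)}}>0.\tag{2}$$

*Moreover, $|F|$ converges in distribution, and for $0\le\zeta\le1$,*

$$\lim_{n\to\infty}\mathbb E\,\zeta^{|F|}=P\sqrt{\frac{\det(I-K\Lambda G(\zeta))}{\det(I-|K|\Lambda G(\zeta))}}.\tag{3}$$

*Here $G=\operatorname{diag}(G_e)$ is the power series solution of*

$$G_e=\zeta\exp\Big(\sum_{e'}|K_{ee'}|\lambda_{e'}(G_{e'}-1)\Big).\tag{4}$$

The next two results help to check the hypotheses. They and part (a) are proved in the Appendix.

**Proposition 1.** *Let $\xi$ be regular. Suppose that positive numbers $\bar\lambda_{kl}=\bar\lambda_{lk}$ satisfy $\nu\{\xi=k,\ \sigma_l\le t\}\le\bar\lambda_{kl}t$ for all $k\ne l$ and $t\ge0$. Then $\rho(|K|\Lambda)\le\kappa\le\rho(|K|\bar\Lambda)$.*

**Corollary 1.** *If $f>0$ on $Q$ and the hubs are interior to $Q$, then $\xi$ is regular and $\kappa<1$ for all sufficiently small $\alpha>0$.*

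## 3. REDUCTION TO TWO CHOICES PER NODE

In Sections 3 and 4, $\xi$ is regular and $\kappa<1$. By Proposition 1 we can fix $\eta\in(0,1-\kappa)$ such that

$$\rho\big(|K|(\Lambda+\eta I)\big)<1-\eta.\tag{5}$$

An *optimum* means either an optimal solution of (LP) or an optimal allocation.

When we condition on part of the data, we discard a set of outcomes of probability $o(1)$. By Markov's inequality, we may then assume that the w.h.p. events already established have conditional probability $1-o(1)$.

### 3.1. A LOCALIZATION LEMMA

For $\varepsilon\in\mathbb R^p$, let $\psi^\varepsilon=\psi+\varepsilon$. Let $\xi^\varepsilon(z)$ be the hub minimizing $\psi^\varepsilon_k(z)$, and let $m_k(\varepsilon)=\nu\{\xi^\varepsilon=k\}$. A point has *type* $e=(k,l)$, $k<l$, if $\psi_k^\varepsilon$ and $\psi_l^\varepsilon$ are the two smallest values there. The following estimates are proved in the Appendix.

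**Lemma 1.** *For small $|\varepsilon|$, $|u|$ and $t\ge 0$:*

*(a) The points where three of the $\psi^\varepsilon_k$ are within $t$ of the minimum have measure $O(t^2)$.*

*(b) Under $\nu$ restricted to the points of type $e=(k,l)$, the function $\psi_k^\varepsilon-\psi_l^\varepsilon$ has density $\lambda_e+O(|\varepsilon|+|u|)$ at $u$.*

*(c) For $k\ne l$, $\nu\{\xi^\varepsilon=k,\ \psi_l^\varepsilon-\psi_k^\varepsilon\le t\}\le(\lambda_{kl}+O(|\varepsilon|+t))t$.*

*(d) $m(\varepsilon)=m-B\Lambda B^T\varepsilon+O(|\varepsilon|^2)$.*

We need two more inequalities. Write $K^+_{ee'}=\max(K_{ee'},0)$. For numbers $n_e\ge0$ indexed by *ordered* pairs, and any positive diagonal matrix $\Lambda'$,

$$\sum_{e,e'}K^+_{ee'}n_en_{e'}\le\rho(|K|\Lambda')\sum_e n_e^2/\lambda'_e.\tag{6}$$

Indeed, put $\hat n_{kl}=(n_{kl}^2+n_{lk}^2)^{1/2}$. By the Cauchy–Schwarz inequality, the four terms belonging to two unordered pairs sum to at most $|K_{ee'}|\hat n_e\hat n_{e'}$, and (6) follows.

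Also, w.h.p., for all $T,T'\subseteq N_0$,

$$\Big|\sum_{i\in T,\,j\in T',\,i\ne j}(v_{ij}-1)\Big|\le(|T|+|T'|)^{3/2}\log n.\tag{7}$$

This follows from Hoeffding's inequality, since there are at most $(2n)^q$ pairs with $|T|+|T'|=q$.

Fix an allocation $y$. A *move* is a pair $a=(i,k)$ with $k\ne y_i$, and its *direction* is $(y_i,k)$. Let $\delta_a$ be the change in cost when this move alone is made. For moves $a=(i,k)$ and $a'=(j,l)$, let $K_{aa'}$ be the entry (1) for their directions. Put $v_{aa'}=v_{ij}$, with $v_{ii}=0$. Then

$$\alpha d_{kl}=\alpha\big(d_{ky_j}+d_{y_il}-d_{y_iy_j}\big)-K_{aa'}.\tag{8}$$

Given a feasible $x$, choose optimal transportation plans $\pi^{ij}$ and put $\pi_{aa'}=\pi^{ij}_{kl}$. Note that $\pi_{aa'}\le\min(x_a,x_{a'})$. For a set $A$ of moves, define

$$D(A)=\sum_{a\in A}\delta_ax_a-\sum_{\{a,a'\}\subseteq A}v_{aa'}K_{aa'}\pi_{aa'}.$$

Let $x^A$ be obtained from $x$ by returning the mass of every move $(i,k)\notin A$ to hub $y_i$. The same operation applied to the plans gives feasible plans for $x^A$. So (8) gives

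$$C(x^A)-C(y)\le D(A),\tag{9}$$

with equality for the set $\mathcal A$ of all moves. The operation also preserves integrality. Hence every optimum satisfies

$$D(\mathcal A)\le D(A)\quad\text{for all }A.\tag{10}$$

**Lemma 2.** *Assume (7). Let $U$ be a set of moves and let $\Delta\ge\log^2n$. Suppose that numbers $\gamma_a\ge0$, $a\in U$, satisfy:*

*(i) $\delta_a\ge\gamma_a-\Delta$;*

*(ii) for every direction $e$ and every $t\ge0$, at most $(\lambda_e+\eta)t+\Delta$ moves of $U$ have direction $e$ and $\gamma_a\le t$.*

*Then there is a set $S\subseteq U$, on which $\gamma_a=O(\Delta)$, such that for every feasible $x$ and every $A$ with $S\subseteq A\subseteq U$,*

$$D(A)-D(S)\ge\eta\sum_{a\in A\setminus S}\gamma_ax_a.$$

**Proof.** Let $S$ minimize, over subsets of $U$, the function

$$\Theta(T)=\sum_{a\in T}(\delta_a-\eta\gamma_a)-\sum_{\{a,a'\}\subseteq T}v_{aa'}K^+_{aa'}.$$

Put $T_t=\{a\in A\setminus S:x_a>t\}$. Since $\pi_{aa'}\le\min(x_a,x_{a'})$,

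$$D(A)-D(S)-\eta\sum_{a\in A\setminus S}\gamma_ax_a\ge\int_0^1\big(\Theta(S\cup T_t)-\Theta(S)\big)\,dt\ge0.$$

Suppose that $S$ has $n_e$ moves of direction $e$. By (ii), the $j$th smallest $\gamma_a$ among them is at least $(j-\Delta)/(\lambda_e+\eta)$. With (i) and (7), this yields

$$0\ge\Theta(S)\ge\frac{1-\eta}2\sum_e\frac{n_e^2}{\lambda_e+\eta}-\frac12\sum_{e,e'}K^+_{ee'}n_en_{e'}-O\big(\Delta|S|+|S|^{3/2}\log n\big).$$

By (5) and (6), the quadratic part is at least a positive constant times $|S|^2$. So $|S|=O(\Delta)$. For $a\in S$, the inequality $\Theta(S)\le\Theta(S\setminus\{a\})$ then gives $(1-\eta)\gamma_a\le\Delta+O(|S|)=O(\Delta)$. $\square$

### 3.2. LOCALIZATION OF THE OPTIMA

We apply Lemma 2 twice, at the scales $\Delta_1=n^{1/2}\log n$ and $\Delta_2=n^{3/10}\log n$.

**Proposition 2.** *W.h.p., every optimum $x$ satisfies $n\sigma_k(z_i)=O(\Delta_1)$ whenever $x_{ik}>0$.*

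**Proof.** Take $y_i=\xi(z_i)$ and $\gamma_{(i,k)}=n\sigma_k(z_i)$. We first show that w.h.p., for all feasible $x$,

$$C(x)-C(y)\ge\sum_a(\eta\gamma_a-\Delta_1)x_a.\tag{11}$$

By transportation duality, $W(x,x')$ is the maximum of $\varphi\cdot(x-x')$ over the polytope $\{\varphi:\varphi_1=0,\ \varphi_k-\varphi_l\le d_{kl}\}$. Therefore $\Phi(x)-\eta M(x)$ is the maximum of

$$\int(c-\eta\sigma)\cdot x\,d\nu+\alpha\iint\varphi(z,z')\cdot x(z)\,d\nu\,d\nu$$

over antisymmetric measurable $\varphi(z,z')$ with values in that polytope. Both variables range over weakly compact convex subsets of $L^2$, and $\xi$ minimizes $\Phi-\eta M$. The minimax theorem [16] therefore gives a saddle point $(\xi,\varphi)$.

Put $\tilde c_k(z)=c_k(z)+\alpha\int\varphi_k(z,z')\,d\nu(z')$. The saddle point conditions say that, almost everywhere, $\varphi(z,z')$ attains $W(\xi(z),\xi(z'))$ and $\tilde c_k(z)-\tilde c_{\xi(z)}(z)\ge\eta\sigma_k(z)$.

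Now replace $W(x_i,x_j)$ in $C$ by $\varphi(z_i,z_j)\cdot(x_i-x_j)$. This gives a linear lower bound on $C$, which is almost surely exact at $y$. By Hoeffding's inequality conditional on $z_i$, w.h.p. the coefficient of every $x_{ik}$ is within $\Delta_1/2$ of $n\tilde c_k(z_i)$. This proves (11).

Let $A_t=\{a:\gamma_a\le t\}$ and $U=A_{n^{0.9}}$. By Hoeffding's inequality and Lemma 1(c), the hypotheses of Lemma 2 hold w.h.p. with $\Delta=\Delta_1$. (For (ii), use a union bound over integer $t$.) Let $S$ be the resulting set, let $x$ be an optimum, and let $n^{0.6}\le t\le n^{0.9}$.

We have $S\subseteq A_t$ and $|A_t|=O(t)$. So the terms of $D(\mathcal A)$ that join $A_t$ to its complement total $O(t)\sum_{a\notin A_t}x_a$. By (10),

$$0\ge D(\mathcal A)-D(S)\ge\big(D(A_t)-D(S)\big)+D(\mathcal A\setminus A_t)-O(t)\sum_{a\notin A_t}x_a.$$

Apply Lemma 2 to the first term, and (9) and (11) to the second. We obtain

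$$\eta\sum_{a\notin S}\gamma_ax_a\le O(t)\sum_{\gamma_a>t}x_a.$$

Sum this over the powers of two $t$ in $[n^{0.6},n^{0.9}]$. The left side is multiplied by a factor of order $\log n$, while the right sides total $O(1)\sum_{a\notin S}\gamma_ax_a$. Hence $\sum_{a\notin S}\gamma_ax_a=0$ for large $n$. $\square$

At the scale $\Delta_1$, some nodes may still have three candidate hubs. To remove these choices, we correct the reference allocation for the random fluctuations of the data.

Let $R$ be the set of points where the second smallest $\sigma_k$ is at most $n^{-2/5}$, and let $J_1=\{i\in N_0:z_i\in R\}$. By Lemma 1(b) and (R3), $\nu(R)$ has order $n^{-2/5}$. W.h.p.,

$$|J_1|=n\nu(R)\big(1+O(n^{-3/10}\log n)\big).$$

Let $\mathcal F_1$ consist of the set $J_1$, the positions of the other nodes, and all flows except those within $J_1$. Given $\mathcal F_1$, the positions in $J_1$ are independent with law $\nu(\cdot\mid R)$. The flows within $J_1$ keep their original law and are independent of these positions.

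Put $\bar m_l=\nu(\xi=l\mid R)$. Set $y_j=\xi(z_j)$ for nonhub nodes $j\notin J_1$, and $y_l=l$ for hubs. For $i\in J_1$ define, with the hubs included in the sums,

$$\hat\mu_i=\sum_{j\notin J_1}v_{ij}+|J_1|,\qquad\omega_{ik}=\alpha\sum_{j\notin J_1}v_{ij}d_{ky_j}+\alpha|J_1|(d\bar m)_k-\hat\mu_i\theta_k.$$

Up to $O(1)$, both $\hat\mu_i-n$ and $\omega_{ik}$ are sums over $j\in N_0\setminus\{i\}$ of bounded i.i.d. terms with mean zero. So w.h.p. they are all $O(\Delta_1)$. Let $\bar\omega$ be the average of the vectors $\omega_i$, and define $\tau$ by

$$\tau=-\alpha\,dB\Lambda B^T(\bar\omega+\tau).\tag{12}$$

This linear system has determinant $\det(I-K\Lambda)$, which is nonzero by (5). Hence $\tau=O(\Delta_1)$. For $i\in J_1$ put

$$\varepsilon_i=(\omega_i+\tau)/\hat\mu_i,\qquad g_{ik}=\hat\mu_i\psi_k^{\varepsilon_i}(z_i),\qquad y_i=\xi^{\varepsilon_i}(z_i).$$

The vectors $\varepsilon_i$ are determined by $\mathcal F_1$ and are $O(\Delta_1/n)$.

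**Proposition 3.** *W.h.p., for all $i\in J_1$ and $k\in H$,*

$$\sum_{j\ne i}v_{ij}\big(c_k(z_i)+\alpha d_{ky_j}\big)=g_{ik}+O(\Delta_2).\tag{13}$$

*Moreover, w.h.p. every optimum $x$ agrees with $y$ outside $J_1$, and satisfies $g_{ik}-g_{iy_i}=O(\Delta_2)$ whenever $i\in J_1$ and $x_{ik}>0$.*

**Proof.** Condition on $\mathcal F_1$. The maps $\xi^{\varepsilon_j}$ and $\xi$ agree outside $R$. So the hubs $y_j$, $j\in J_1$, are independent with laws $\bar m+(m(\varepsilon_j)-m)/\nu(R)$. Also $n\varepsilon_j=\omega_j+\tau+O(\log^2n)$. Lemma 1(d) and (12) give

$$\mathbb E\Big[\alpha\sum_{j\in J_1}d_{ky_j}\Big]-\alpha|J_1|(d\bar m)_k=\frac{|J_1|}{n\nu(R)}\big(\tau_k+O(\log^2n)\big)=\tau_k+o(\Delta_2).$$

Thus the left side of (13), given $z_i$, has mean $g_{ik}+o(\Delta_2)$. Its random part has $O(n^{3/5})$ independent bounded terms, so Hoeffding's inequality proves (13).

Let $\gamma_{(i,k)}=g_{ik}-g_{iy_i}$, and let $U$ consist of the moves of nodes of $J_1$ with $\gamma_a\le n^{0.9}$. By Proposition 2, every optimum agrees with $y$ outside $J_1$ and uses only moves in $U$.

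We check the hypotheses of Lemma 2, with $\Delta$ a constant multiple of $\Delta_2$. Condition (i) follows from (13). For $t\le n^{0.9}$, the count in (ii) is a sum of $|J_1|$ independent indicators. Its mean is at most $(\lambda_e+o(1))t$ by Lemma 1(c). So (ii) holds w.h.p. by Hoeffding's inequality.

Since $D(U)=D(\mathcal A)\le D(S)$, Lemma 2 gives $\gamma_ax_a=0$ on $U\setminus S$. $\square$

### 3.3. TRANSFORMATION OF (LP) INTO A BINARY PROBLEM

Let $L=n^{2/5}$. Let $J$ be the set of nodes $i\in J_1$ whose two smallest values $g_{ik}$ differ by at most $L$. Give each $i\in J$ its type $e(i)$ with respect to $\varepsilon_i$, and write $K_{ij}=K_{e(i)e(j)}$.

By Lemma 1(a), the expected number of nodes with three values $g_{ik}$ within $L$ of the minimum is $O(L^2/n)=o(1)$. Also $\Delta_2=o(L)$. So by Proposition 3, w.h.p. every optimum agrees with $y$ outside $J$ and uses only the two hubs of $e(i)$ at each $i\in J$.

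For $e(i)=(k,l)$, put $s_i=x_{il}-x_{ik}$. By (8), the nonlinear part of $\alpha W(x_i,x_j)$ is

- $-K_{ij}\min\big(\frac{1+s_i}2,\frac{1+s_j}2\big)$ if $K_{ij}\ge0$;
- $|K_{ij}|\max\big(\frac{s_i+s_j}2,0\big)$ if $K_{ij}<0$.

Let $w_{ij}=v_{ij}|K_{ij}|$ and $b_{ij}=\mathbf 1_i-\operatorname{sgn}(K_{ij})\mathbf 1_j$. Up to an additive constant, $2C$ becomes the objective of

$$\text{(BP)}\quad\text{Min}\ \ -h\cdot s+\frac12\sum_{i<j}w_{ij}|b_{ij}\cdot s|,\qquad s\in[-1,1]^J.$$

The vector $h$ is characterized as follows. When the other nodes are at integral values $s_j$, the cost of hub $k$ minus the cost of hub $l$ at node $i$ is $h_i+\frac12\sum_jv_{ij}K_{ij}s_j$.

Write $h_i=u_i+o_i$, where $u_i=(\mu_i/\hat\mu_i)(g_{ik}-g_{il})$. The term $\mu_i(c_k-c_l)(z_i)$ cancels in $o_i$. So, given the types, $o_i$ does not depend on the positions in $J$.

Let $\mathcal F_2$ consist of $\mathcal F_1$, the set $J$, the types, the positions outside $J$, and all flows except those within $J$. Given $\mathcal F_2$, the flows within $J$ are still i.i.d.

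By Lemma 1(b), w.h.p. $J$ has $(2\lambda_e+o(1))L$ nodes of type $e$. If $\lambda_e=0$, the expected number is $O(L\Delta_1/n)=o(1)$.

Given $\mathcal F_2$ and all flows, the $u_i$ are independent. W.h.p. $\mu_i/\hat\mu_i=1+O(\Delta_1/n)$ for all $i$. Then, by Lemma 1(b), each $u_i$ is within total variation distance $O(\Delta_1/n)$ of the uniform law on $[-L,L]$. Making all the $u_i$ exactly uniform therefore changes probabilities by $O(L\Delta_1/n)=o(1)$.

Conditionally on $\mathcal F_2$, we may thus assume the following, with $\ell=n^{1/3}=o(L)$.

- (B1) $J$ has $(2\lambda_e+o(1))L$ nodes of type $e$, and none if $\lambda_e=0$. The flows within $J$ are i.i.d. The $u_i$ are independent, uniform on $[-L,L]$ and independent of the flows. The $o_i$ are functions of the flows.
- (B2) W.h.p. $|o_i|\le\ell$ for all $i$, and every minimizer of (BP) has $s_i=\operatorname{sgn}u_i$ whenever $|u_i|>\ell$.

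The second assertion of (B2) follows from Proposition 3. For the first, (13) gives $o_i=-\frac12\sum_jv_{ij}K_{ij}\operatorname{sgn}u_j+O(\Delta_2)$. W.h.p. all these sums are $O(\sqrt L\log L)$.

## 4. THE DISTRIBUTION OF THE FRACTIONAL NODES

### 4.1. POLYHEDRAL PROPERTIES OF (BP)

Part (b) of Theorem 1 now follows from standard properties of binary problems [6, 12]. We include the argument.

**Proof of Theorem 1(b).** The minimizer $s$ of (BP) is unique for almost every $h$. The objective at $s$ is the average, over $t\in(0,1)$, of its values at the vectors $(\operatorname{sgn}(s_i)\,1[|s_i|>t])_i$. Hence $s\in\{-1,0,1\}^J$, and $F=\{i:s_i=0\}$.

Let $s'$ be optimal in $\{-1,1\}^J$. Let $s''$ agree with $s'$ on $F$ and with $s$ elsewhere. For small $t>0$, compare the step from $s$ to $s+t(s'-s'')$ with the step from $s''$ to $s'$. Each term $|b_{ij}\cdot s|$ changes in the first step by at most $t$ times its change in the second:

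- If $i,j\notin F$, this follows from convexity.
- If $i,j\in F$, both changes are zero.
- If $i\in F$ and $j\notin F$, the first change is $-t|s'_j-s''_j|$, and the triangle inequality applies.

So $s+t(s'-s'')$ is also a minimizer, and uniqueness gives $s'=s''$.

Finally, $s$ is the midpoint of two opposite roundings. Only the terms with $i,j\in F$ are nonlinear between them, so the gap is $O(|F|^2)$. $\square$

Next we describe when $F$ equals a given set $T\subseteq J$. Define a zonotope and a set of shifts by

$$Z_T=\sum_{\{i,i'\}\subseteq T}\big[-\tfrac12,\tfrac12\big]w_{ii'}b_{ii'}\subseteq\mathbb R^T,\qquad t_j=\frac12\sum_{i\in T}w_{ij}\quad(j\in J\setminus T).$$

The *reduced problem* is (BP) with the nodes of $T$ deleted and the same $o_j$. For $s\in\{-1,1\}^{J\setminus T}$, let $\Omega_s$ be the set of vectors $(u_j)_{j\notin T}$ for which $s$ solves the reduced problem. These sets overlap only in measure zero.

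The subgradient conditions show that $(0_T,s)$ solves (BP) if and only if

$$(u_j-t_js_j)_{j\notin T}\in\Omega_s\quad\text{and}\quad\Big(u_i+o_i+\frac12\sum_{j\notin T}v_{ij}K_{ij}s_j\Big)_{i\in T}\in Z_T.\tag{14}$$

Indeed, a term joining $i\in T$ to $j\notin T$ is linear near this point. Its derivative is $\frac12w_{ij}s_j$ in $s_j$ and $-\frac12v_{ij}K_{ij}s_j$ in $s_i$.

From here on, types range over the pairs with $k<l$. Put $\beta_e=\sum_{e'}|K_{ee'}|\lambda_{e'}$. Let $A_0=1$ and

$$A_q=\frac1{q!}\sum_{e_1,\dots,e_q}\mathbb E\big[\operatorname{vol}Z_{\{1,\dots,q\}}\big]\prod_{i=1}^q\lambda_{e_i}\exp(-\beta_{e_i}),$$

where node $i$ has type $e_i$ and the expectation is over the flows.

**Lemma 3.** *The series $A(\zeta)=\sum A_q\zeta^q$ has radius of convergence greater than 1, and*

$$A(\zeta)=\sqrt{\frac{\det(I-K\Lambda G(\zeta))}{\det(I-|K|\Lambda G(\zeta))}}\quad(0\le\zeta\le1),\qquad A(1)=1/P.$$

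**Proof.** The volume of a zonotope in $\mathbb R^q$ is the sum of the absolute determinants of all $q$-element sets of its generators [15]. Here such a set is a graph with $q$ edges on $q$ nodes.

Call a cycle *negative* if the product of its $K_{ij}$ is negative. The vectors $b_{ij}$ of the graph are independent exactly when each component has a single cycle and this cycle is negative. Each component then contributes a factor 2 to the absolute determinant [22]. To see this, expand along the leaves and note that a cycle has determinant $\pm(1-\prod\operatorname{sgn}K_{ij})$. The volume is multilinear in the flows, so taking its expectation replaces $w_{ij}$ by $|K_{ij}|$.

Give a node of type $e$ the weight $\zeta\lambda_e\exp(-\beta_e)$, and give an edge the weight $|K_{ij}|$. By (4), the exponential generating function of trees with a root of type $e$ is $\lambda_eG_e(\zeta)$. A component is a negative cycle of $j\ge3$ rooted trees, with an extra factor 2. Therefore

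$$\log A(\zeta)=\sum_{j\ge3}\frac{\operatorname{tr}(|K|\Lambda G)^j-\operatorname{tr}(K\Lambda G)^j}{2j}.$$

The corresponding terms for $j=1,2$ vanish, because $K$ is symmetric and has a positive diagonal. The identity $\sum_{j\ge1}\operatorname{tr}X^j/j=-\log\det(I-X)$ now gives the formula.

For convergence, note that $G_e$ is the generating function of the total size of a multitype Poisson branching process with mean matrix $|K|\Lambda$. By (5) the process is subcritical, so its size is finite and has an exponential moment. Hence $G(1)=I$, and $\rho(|K|\Lambda G(\zeta))<1$ for $\zeta$ slightly greater than 1. $\square$

### 4.2. THE LIMIT LAW

We compare the probability of $|F|=q$ with that of $F=\emptyset$. The latter is then determined by the fact that the probabilities sum to 1.

**Lemma 4.** *$|F|$ is bounded in probability.*

**Proof.** Let $\mathcal G$ be the event that the assertions of (B2) hold and at most $\sqrt{\ell L}$ nodes have $|u_i|\le\ell$. It holds w.h.p. and implies $|F|\le\sqrt{\ell L}$.

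Fix $T$ with $|T|=q\le\sqrt{\ell L}$, so that $t_j=o(L)$. On $\mathcal G\cap\{F=T\}$, each $j\notin T$ has either $s_j=\operatorname{sgn}u_j$ or $|u_j|\le\ell$. In both cases $|u_j-t_js_j|\le L-t_j$. The sets $\Omega_s$ are essentially disjoint, so (14) gives

$$\Pr(\mathcal G,\ F=T\mid\text{flows})\le\frac{\operatorname{vol}Z_T}{(2L)^q}\prod_{j\notin T}\Big(1-\frac{t_j}L\Big).$$

The volume and the individual factors of the product depend on disjoint sets of flows. Moreover,

$$\sum_{j\notin T}\mathbb E\,t_j/L=\sum_{i\in T}\big(\beta_{e(i)}+o(1)\big).$$

Taking expectations and summing over $T$, we obtain $\Pr(\mathcal G,\ |F|=q)\le(1+o(1))^qA_q$, uniformly in $q$. Lemma 3 completes the proof. $\square$

**Lemma 5.** *For each fixed $q$, $\Pr(|F|=q)=A_q\Pr(F=\emptyset)+o(1)$.*

**Proof.** Fix flows for which (B2) holds with conditional probability $1-o(1)$ and $\sum_jw_{ij}/(2L)=\beta_{e(i)}+o(1)$ for all $i$. W.h.p. the flows have these properties. Let $P_0$ be the conditional probability that $F=\emptyset$. All estimates below are uniform over sets $T$ of size $q$.

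*Step 1: smoothing the law of $u$.* We replace the uniform density by

$$\chi(u)=\frac1{2L}\exp\big(-\max(2|u|/L-1,\,0)\big).$$

This is achieved by a map which fixes $[-L/2,L/2]$ and moves every other value away from zero. By (B2), w.h.p. the map only strengthens the preference of a node for the value that it already takes. So w.h.p. the minimizer is unchanged, and (B2) remains valid.

*Step 2: deleting $T$.* W.h.p. every $i\in T$ has $|u_i|>\ell$, and hence $s_i=\operatorname{sgn}u_i$. The remaining coordinates of the minimizer then solve the reduced problem with each $u_j$ shifted by $\frac12\sum_{i\in T}v_{ij}K_{ij}\operatorname{sgn}u_i$.

These shifts are $O(1)$ and are independent of $(u_j)_{j\notin T}$. Since $\log\chi$ is $(2/L)$-Lipschitz, each shift changes a law by $O(L^{-2})$ in squared Hellinger distance. There are $O(L)$ coordinates, so the joint law changes by $o(1)$ in total variation.

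It follows that the unshifted reduced problem has an integral minimizer with probability $P_0+o(1)$. It also satisfies (B2) with $2\ell$ in place of $\ell$.

*Step 3: changing variables.* Translate each set $\Omega_s$ as in (14). This gives

$$\Pr(F=T\mid\text{flows})=\mathbb E\Big[1[s\text{ is integral}]\ V(s)\prod_{j\notin T}\frac{\chi(u_j+t_js_j)}{\chi(u_j)}\Big].\tag{15}$$

Here $s$ solves the reduced problem, and $V(s)$ is the probability over $(u_i)_{i\in T}$ of the second condition in (14).

We always have $V(s)\le\operatorname{vol}Z_T/(2L)^q$. By Step 2, w.h.p. $s_j=\operatorname{sgn}u_j$ for all but $o(L)$ nodes. The signs of the $u_j$ are independent and symmetric, so w.h.p. the sums in (14) are $o(L)$. The relevant translate of $Z_T$ then lies where $\chi$ is constant, and the bound on $V(s)$ is attained.

The product in (15) is bounded by a constant depending on $q$. W.h.p. its $j$th factor is $\exp(-2t_j/L)$ for every $j$ with $|u_j|\ge L/2$, and each $j$ has this property with probability $1/2$. The factor is 1 when $|u_j|\le L/2-t_j$. The expected number of other factors is $O(1)$, and each is $1+O(1/L)$. By the law of large numbers, the product is therefore, in probability,

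$$\exp\Big(-\sum_{j\notin T}t_j/L\Big)+o(1)=\exp\Big(-\sum_{i\in T}\beta_{e(i)}\Big)+o(1).$$

Summing (15) over $T$, we obtain

$$\Pr(|F|=q\mid\text{flows})=(P_0+o(1))\sum_{|T|=q}\frac{\operatorname{vol}Z_T}{(2L)^q}\exp\Big(-\sum_{i\in T}\beta_{e(i)}\Big).$$

The sum is bounded, and its mean over the flows tends to $A_q$. Its variance tends to zero, because disjoint sets $T$ give independent terms. Averaging over the flows proves the lemma. $\square$

**Proof of Theorem 1(c).** Lemmas 3, 4 and 5 give $\Pr(F=\emptyset)\to1/A(1)=P$ and $\Pr(|F|=q)\to PA_q$. This proves (3). W.h.p. the optimal solution of (LP) is unique, and then $C_{LP}=C_{IP}$ if and only if $F=\emptyset$. This proves (2). $\square$

## 5. THE THREE-HUB NETWORK

For three hubs, the two determinants in (2) differ by a single monomial. Recall that $d_{kl}=r_k+r_l$.

**Corollary 2.** *Let $p=3$, let $\xi$ be regular, and let $\kappa<1$. The probability that (LPR) is exact converges to*

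$$P=\sqrt{1-\frac{32\,\alpha^3\,r_1r_2r_3\,\lambda_{12}\lambda_{13}\lambda_{23}}{X}},\tag{16}$$

*where*

$$X=1-2\alpha\sum_{k<l}d_{kl}\lambda_{kl}+4\alpha^2(r_1r_2+r_1r_3+r_2r_3)(\lambda_{12}\lambda_{13}+\lambda_{12}\lambda_{23}+\lambda_{13}\lambda_{23})>0.$$

**Proof.** From (1), $K=2\alpha B^T\operatorname{diag}(r)B$ and $|K|=2\alpha|B|^T\operatorname{diag}(r)|B|$. So the two determinants are $\det(I-2\alpha\operatorname{diag}(r)Y)$ for $Y=B\Lambda B^T$ and for $Y=|B|\Lambda|B|^T$.

These two matrices $Y$ have the same diagonal. All their principal minors of order two equal $\lambda_{12}\lambda_{13}+\lambda_{12}\lambda_{23}+\lambda_{13}\lambda_{23}$. Their determinants are $0$ and $4\lambda_{12}\lambda_{13}\lambda_{23}$, respectively. Expansion in principal minors gives (16). Finally, $X=\det(I-K\Lambda)$ is positive because $\rho(K\Lambda)<1$. $\square$

We now return to the random model of [19]. Let $\lambda^0_{kl}$ be the integral (1) along the ordinary Voronoi boundary between hubs $k$ and $l$.

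**Corollary 3.** *Let the nodes be uniform in a square whose interior contains three noncollinear hubs and their circumcenter. For all sufficiently small $\alpha>0$,*

$$\lim_{n\to\infty}\Pr(C_{LP}<C_{IP})=16\,\alpha^3\,r_1r_2r_3\,\lambda^0_{12}\lambda^0_{13}\lambda^0_{23}+O(\alpha^4)>0.$$

*In the limit, a fractional optimum has exactly three fractional nodes with conditional probability $1-O(\alpha)$.*

**Proof.** All $r_k$ and $\lambda^0_{kl}$ are positive. By Corollary 1 and its proof, (16) applies and $\lambda_{kl}=\lambda^0_{kl}+O(\alpha)$. Expanding (16) gives the first assertion. A triangle is negative only when its three types are distinct. Hence $A_3=2\prod_k(2\alpha r_k)\prod_e\lambda_e\exp(-\beta_e)$, which has the same leading term as $1-P$. $\square$

The following example shows that $P$ can decrease continuously to zero. Place the hubs at the vertices of a unit equilateral triangle in the interior of $Q$. Take a Lipschitz density supported near the midpoint of side $12$, under which $c_1-c_2$ has the symmetric triangular density on a short interval $[-t_0,t_0]$. Let $\nu$ be the average of its three rotations.

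For the nearest-hub allocation, $\theta$ is constant and every $\lambda_e$ equals $\lambda=1/(3t_0)$. For small $t_0$ we may take $\bar\lambda_e=\lambda$ in Proposition 1. The eigenvalues of $K$ are $3\alpha,3\alpha,0$, and those of $|K|$ are $4\alpha,\alpha,\alpha$.

Put $a=\alpha\lambda$. By (8), reallocating masses $n_{kl}$ from hub $k$ to hub $l$ raises $\Phi$ by at least $(1-3a)\sum n_{kl}^2/(2\lambda)$. So the nearest-hub allocation is optimal for $a\le1/3$, and Proposition 1 gives $\kappa=4a$. Therefore

$$\lim_{n\to\infty}\Pr(C_{LP}=C_{IP})=\begin{cases}\dfrac{(1-a)\sqrt{1-4a}}{1-3a},&0<a<\frac14,\\[2mm]0,&\frac14<a\le\frac13.\end{cases}$$

## 6. CONCLUDING REMARKS

For a regular continuum allocation with $\kappa\ne1$, we have determined the limiting probability that the relaxation of the random single allocation problem is exact. When $\kappa<1$, the limit shows the features reported in [19]: the fractional values are $1/2$, the fractional nodes are few, and the gap is small. In the setting of Corollary 3, the frequency of fractional solutions falls as the cube of the discount factor, but it does not vanish as the network grows.

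The results are asymptotic and assume independent flows, so they make no quantitative prediction for the small data sets in the literature. The critical case $\kappa=1$ remains open. It would also be of interest to treat flows that depend on the node positions, and the relaxation in which the hub locations are variables.

## APPENDIX

**Proof of Lemma 1.** Let $z\in Q$ be a point where at least two hubs minimize $\psi$. By (R1), $z$ is not a hub. The unit vectors $\nabla c_k(z)$ of the minimizing hubs are distinct, since equal gradients would force $|c_k-c_l|=d_{kl}$.

Three distinct points of a circle are affinely independent. So, for any three minimizing hubs $k,l,l'$, the functions $\psi_l-\psi_k$ and $\psi_{l'}-\psi_k$ are smooth local coordinates. Compactness gives (a).

By the coarea formula, the density in (b) is the integral of $f/|\nabla c_k-\nabla c_l|$ along the curve $\psi^\varepsilon_k-\psi^\varepsilon_l=u$. The curve is restricted by the sides of $Q$ and by the constraints $\psi^\varepsilon_{l'}\ge\max(\psi_k^\varepsilon,\psi_l^\varepsilon)$ for the other hubs $l'$. For small $(\varepsilon,u)$, the restricted curve lies near $\Gamma_e$.

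Near a point of $\Gamma_e$, take $\psi_k-\psi_l$ as the first local coordinate. Every constraint that is tight at this point is transversal to the curve, by (R2) and the preceding argument. It therefore bounds the second coordinate by a Lipschitz function of $(\varepsilon,u)$. The integrand is Lipschitz as well, so a partition of unity gives (b).

Part (c) follows from (a) and (b). For (d), discard a set of measure $O(|\varepsilon|^2)$ by (a). The remaining points that change from hub $k$ to hub $l$ have these two hubs as their type and satisfy $0\le\psi_l-\psi_k<\varepsilon_k-\varepsilon_l$. By (b), the net mass passing from $k$ to $l$ is $\lambda_{kl}(\varepsilon_k-\varepsilon_l)+O(|\varepsilon|^2)$. $\square$

**Proof of Proposition 1.** By (8),

$$M(x)-\big(\Phi(x)-\Phi(\xi)\big)=\frac12\iint\max_\pi\sum_{l\ne\xi(z),\ l'\ne\xi(z')}K_{(\xi(z),l)(\xi(z'),l')}\,\pi_{ll'}\ d\nu\,d\nu,\tag{A-1}$$

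where $\pi$ ranges over the plans from $x(z)$ to $x(z')$.

For the upper bound, put $n_{kl}(t)=\nu\{\xi=k,\ x_l>t\}$. Since $\pi_{ll'}\le\min(x_l(z),x_{l'}(z'))$, the right side of (A-1) is at most

$$\frac12\int_0^1\sum_{e,e'}K^+_{ee'}n_e(t)n_{e'}(t)\,dt,$$

with the sum over ordered pairs. The hypothesis on $\bar\lambda$ gives $M(x)\ge\int_0^1\sum_en_e(t)^2/(2\bar\lambda_e)\,dt$. Now apply (6).

For the lower bound, choose numbers $\phi_e\ge0$ for the types, and let $t>0$ be small. At the points of type $e=(k,l)$ with $|\psi_k-\psi_l|\le t\phi_e$, set $x_k=x_l=1/2$. Set $x=\xi$ elsewhere. For two split points, the maximum in (A-1) is half the corresponding $K^+$.

By Lemma 1(b), up to $O(t^3)$, the value $M(x)$ and the right side of (A-1) are respectively

$$\frac{t^2}2\sum_e\lambda_e\phi_e^2\qquad\text{and}\qquad\frac{t^2}2\sum_{e,e'}|K_{ee'}|\lambda_e\phi_e\lambda_{e'}\phi_{e'},$$

with the sums over types. By the Perron–Frobenius theorem, the largest ratio of the second expression to the first is $\rho(|K|\Lambda)$. $\square$

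**Proof of Corollary 1.** Every perpendicular bisector of two hubs meets the interior of $Q$. Hence (R1) and (R2) hold for $\theta=0$, and by compactness they hold for small $\theta$. We have $\theta=O(\alpha)$. Lemma 1(b), applied at $\theta=0$, gives $\lambda_e=\lambda_e^0+O(\alpha)$. Some $\lambda^0_e$ is positive, so (R3) holds.

The function $c_l-c_k$ has a bounded density on $[-d_{kl}/2,d_{kl}/2]$. Thus $\bar\Lambda$ in Proposition 1 can be chosen independently of small $\alpha$. Since $K=O(\alpha)$, we obtain $\kappa=O(\alpha)$. $\square$

**Proof of Theorem 1(a).** Choose $x$ with $\Phi(x)<\Phi(\xi)$. By the law of large numbers, the solution $x_i=x(z_i)$ has cost $(\Phi(x)+o(1))n^2$ w.h.p.

On the other hand, w.h.p. (7) holds and $\mu_i=(1+o(1))n$ for all $i$. Then, uniformly over allocations $y$,

$$\frac{C(y)}{n^2}=\frac1n\sum_ic_{y_i}(z_i)+\frac\alpha2\hat m^Td\hat m+o(1),$$

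where $\hat m_k$ is the fraction of nodes at hub $k$.

Partition $Q$ into finitely many cells of diameter at most $t$. Divide the $\nu$-mass of each cell among the hubs in the same proportions as its nodes. This gives an integral continuum solution of cost $C(y)/n^2+O(t)+o(1)$. Since $t$ is arbitrary, $C_{IP}\ge(\Phi(\xi)-o(1))n^2$ w.h.p. $\square$
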